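\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\II}{I_\alpha^{\downarrow\downarrow}(A:B)_\rho}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\hs}{\hat\sigma}
\newcommand{\ho}{\hat\omega}
\allowdisplaybreaks

\title{Tight worst-case error of alternating minimization for the doubly
minimized Petz R\'enyi mutual information of order $\alpha\geq\frac12$}
\author{Claude}
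\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly minimized Petz R\'enyi mutual information (PRMI) of a
finite-dimensional state $\rho_{AB}$ can be computed by minimizing
$D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B)$ over $\sigma_A$ and $\tau_B$ in
turn. We determine the worst-case error of this method up to absolute constants,
for every $\alpha\in[\frac12,1)\cup(1,\infty)$, all local dimensions at least
two, and every positive definite initial state. Let $\lambda$ be the smallest
eigenvalue of the initial state, $\gamma=|1-\frac1\alpha|$, and
$t_n=\gamma^{2n}\log\frac1\lambda$. The supremum over $\rho_{AB}$ of the error
in the objective value after $n$ iterations is of order $w_n\min\{t_n,t_n^2\}$,
where $w_n=1$ for $\alpha>1$ and $w_n=1/(1+\gamma+\dots+\gamma^{2n})$ for
$\alpha<1$. In particular, the maximally mixed initial state gives the error
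$\mathcal O(\gamma^{4n}\log^2d_A)$ uniformly in $\rho_{AB}$. This improves on
Burri's bounds $\mathcal O(\gamma^{2n})$ for $\alpha\in(1,2]$ and
$\mathcal O(1/n)$ for $\alpha\in(\frac12,1)$, whose constants depend on
$\rho_{AB}$. For $\alpha>1$, we also show that each iteration multiplies the
error by at most $\gamma^2$, and that this factor is optimal.
\end{abstract}

\section{Introduction}

Correlations in a bipartite quantum state can be measured by how well the state
can be distinguished from product states. With the Petz divergence $D_\alpha$ as
the measure of distinguishability, this leads to the \emph{doubly minimized Petz
R\'enyi mutual information} (PRMI)
\begin{equation}\label{eq:prmi}
\II\coloneqq\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),
\end{equation}
where $\sigma_A$ and $\tau_B$ range over quantum states. Its classical
counterpart goes back to~\cite{TH18,LP19}. For $\alpha\in(\frac12,1)$, it
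determines the direct exponent of a composite state discrimination
problem~\cite{Bur24}. Each of the two partial minimizations in~\eqref{eq:prmi}
has an explicit solution~\cite{HT16}, which makes alternating minimization a
natural way to evaluate it.

For classical states, convergence of this method was shown in~\cite{KKY24}, and
a linear rate in Hilbert's projective metric was obtained in~\cite{TWCL24}, in
both cases for $\alpha>\frac12$. The quantum case was treated by
Burri~\cite{Bur25}, whose paper is the starting point of ours. Write
$\gamma=|1-\frac1\alpha|$. Burri proved that the error of the objective value
after $n$ iterations is $\mathcal O(\gamma^{2n})$ for $\alpha\in(1,2]$ and
$\mathcal O(1/n)$ for $\alpha\in(\frac12,1)$, and asked whether linear
convergence extends to further orders. The constants in both bounds are
unbounded as $\rho_{AB}$ varies, already for two qubits.

Two other works are close to this problem. For $\alpha<1$, alternating
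minimization is a power method for a mixed Schatten norm, and ShahverdiKondori
and Chan~\cite{SC22} studied such methods for completely positive maps through
Hilbert's metric. Chu, Tseng, and Li~\cite{CTL25} proved linear convergence of a
related iteration for the Petz--Augustin mean for all $\alpha>\frac12$,
$\alpha\neq1$. Their idea is to apply a cone metric to a power of the iterate,
so that only the exponent $\frac{1-\alpha}{\alpha}\in(-1,1)$ acts on operator
inequalities. We use this idea as well. Inserting it into the proof
of~\cite{Bur25} would widen the range of $\alpha$, but the bound would still
contain the distance to the unknown minimizer in a cone metric. This distance
diverges as the minimizer approaches a singular state.

We therefore ask how large the error can be after $n$ iterations if nothing is
known about $\rho_{AB}$. Let the initial state be positive definite with
smallest eigenvalue $\lambda$, and set $t_n=\gamma^{2n}\log\frac1\lambda$. Our
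first main result (Theorem~\ref{thm:upper}) states that, for all
$\alpha\in[\frac12,1)\cup(1,\infty)$ and all finite-dimensional $\rho_{AB}$, the
error is at most
\begin{equation}\label{eq:intro}
w_n\min\{t_n,330\,t_n^2\},
\end{equation}
with the explicit weight $w_n\le1$ given in~\eqref{eq:parameters}. Thus,
convergence is linear for every $\alpha>\frac12$, the rate $\gamma^{2n}$ is
replaced by its square, and the dependence on $\rho_{AB}$ disappears. A squared
rate is to be expected close to a smooth minimum. The content
of~\eqref{eq:intro} is that it sets in as soon as $t_n$ falls below an absolute
constant, however small the eigenvalues of the minimizer are. For $\alpha>1$, we
prove in addition that the error itself contracts by $\gamma^2$ in each
iteration (Theorem~\ref{thm:step}).

Our second main result (Theorem~\ref{thm:lower}) is a matching lower bound. If
both systems have dimension at least two, then for every such order, every
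positive definite initial state, and every $n$, some classical state
attains~\eqref{eq:intro} up to an absolute factor. For fixed $\alpha>\frac12$,
this determines the worst-case number of iterations up to an additive constant
(Corollary~\ref{cor:worst}).

The proofs replace cone metrics by moments weighted with the minimizer. The
basic step is that a combination of two Petz trace terms, passed through
$\arcosh$, contracts by $\gamma$ under each partial minimization
(Lemma~\ref{lem:contraction}). For $\alpha>2$, this quantity need not be bounded
initially, so we first show that the iteration improves the integrability of its
iterates (Lemma~\ref{lem:moments}). That step rests on a trace inequality of Liu
and Cheng~\cite{LC25} and on the standard technique of pinching tensor
powers~\cite{HP91,Hay02}.

\paragraph{Outline.}
Section~\ref{sec:prelim} collects notation and the known results that we use.
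Section~\ref{sec:main} states the upper bounds (\ref{ssec:upper}) and then the
lower bounds (\ref{ssec:lower}). Section~\ref{sec:conclusion} discusses their
scope. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms are natural, and $\mathbb N=\{0,1,2,\dots\}$. The symbols $A,B$
denote complex Hilbert spaces of finite dimensions $d_A,d_B$. We write
$\mathcal S(A)$ for the states on $A$ and $\mathcal S_{>0}(A)$ for the positive
definite ones. Powers of positive semidefinite operators are taken on the
support, and $X\ll Y$ means that the support of $X$ lies in that of $Y$.
Identity operators are written as $1$ or omitted, and $\|\cdot\|_p$ is the
Schatten norm. A classical-classical (CC) state is a state that is diagonal in a
product of two orthonormal bases.

\subsection{Petz divergence}
For $\alpha\in(0,1)\cup(1,\infty)$, the Petz divergence~\cite{Pet86} of two
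states is
\begin{equation}
D_\alpha(\rho\|\sigma)\coloneqq\frac1{\alpha-1}\log\tr[\rho^\alpha\sigma^{1-\alpha}],
\end{equation}
with the value $\infty$ if $\alpha>1$ and $\rho\not\ll\sigma$. It is
non-negative and non-decreasing in $\alpha$. Its limit $D_1$ is the relative
entropy, which obeys Pinsker's inequality
$D_1(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$.

Let $\rho_{AB}\in\mathcal S(AB)$ and $\rho_A\ll\sigma_A$. By the quantum Sibson
identity~\cite{HT16}, the function
$\tau_B\mapsto D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B)$ has the unique
minimizer
\begin{equation}\label{eq:N}
\mathcal N_{A\to B}(\sigma_A)\coloneqq
\frac{(\tr_A[\rho_{AB}^\alpha\sigma_A^{1-\alpha}])^{1/\alpha}}
{\tr[(\tr_A[\rho_{AB}^\alpha\sigma_A^{1-\alpha}])^{1/\alpha}]}.
\end{equation}
This state has the same support as $\rho_B$, and the minimum is
$\frac{\alpha}{\alpha-1}$ times the logarithm of the denominator. The map
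$\mathcal N_{B\to A}$ is obtained by exchanging the systems.

For $\alpha\in(\frac12,1)\cup(1,\infty)$, the infimum in~\eqref{eq:prmi} is
attained. Every minimizer $(\hs_A,\hat\tau_B)$ has the supports of
$(\rho_A,\rho_B)$ and satisfies
\begin{equation}\label{eq:fixed}
\hat\tau_B=\mathcal N_{A\to B}(\hs_A),\qquad
\hs_A=\mathcal N_{B\to A}(\hat\tau_B).
\end{equation}
For $\alpha<1$, this is shown in~\cite{Bur24}. For $\alpha>1$, a minimizer
exists by lower semicontinuity, finiteness forces $\rho_A\ll\hs_A$ and
$\rho_B\ll\hat\tau_B$, and the uniqueness in~\eqref{eq:N} gives the rest.

\subsection{Operator inequalities}
We use the following known results, in which $X,Y>0$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:jensen}
\emph{Monotonicity and Jensen's inequality}~\cite{Cho74,Bha07}. The map
$X\mapsto X^r$ preserves the operator order for $r\in[0,1]$ and reverses it for
$r\in[-1,0]$. If $\Lambda$ is a positive unital linear map, then
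$\Lambda(X^r)\le\Lambda(X)^r$ for $r\in[0,1]$ and
$\Lambda(X^r)\ge\Lambda(X)^r$ for $r\in[-1,0]$.

\item\label{f:alt}
\emph{Araki--Lieb--Thirring inequality}~\cite{Ara90}. For $r\in(0,1]$ and $p>0$,
\[
\tr[(Y^{r/2}X^rY^{r/2})^{p/r}]\le\tr[(Y^{1/2}XY^{1/2})^p].
\]

\item\label{f:norms}
\emph{Weighted norms.} For a state $\sigma>0$ and $p\ge1$, let
$\|H\|_{p,\sigma}\coloneqq\|\sigma^{1/(2p)}H\sigma^{1/(2p)}\|_p$. By H\"older's
inequality, this is non-decreasing in $p$. If $\tau>0$ is a state and $\Lambda$
is positive and unital with $\tr[\tau\Lambda(\cdot)]=\tr[\sigma\,\cdot\,]$, then
$\|\Lambda(X)\|_{p,\tau}\le\|X\|_{p,\sigma}$. This is the monotonicity of the
sandwiched divergence under positive trace-preserving maps~\cite{Bei13,MR17},
applied to
$\xi\mapsto\tau^{1/2}\Lambda(\sigma^{-1/2}\xi\sigma^{-1/2})\tau^{1/2}$.

\item\label{f:mean}
\emph{Geometric mean.} Let
$X\#_uY\coloneqq X^{1/2}(X^{-1/2}YX^{-1/2})^uX^{1/2}$ for $u\in[0,1]$. For
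$p>0$,
\[
\tr[(X\#_uY)^p]\le(\tr X^p)^{1-u}(\tr Y^p)^u.
\]
Indeed, $X\#_uY$ is log-majorized by $\exp((1-u)\log X+u\log Y)$~\cite{AH94},
and $\log\tr\exp$ is convex.

\item\label{f:lc}
\emph{Liu--Cheng inequality}~\cite[Proposition~5]{LC25}. Let $r\in[0,1]$, and
let $f$ be non-negative and non-increasing on an interval that contains the
spectrum of $X$. Then
\[
\tr[f(X)X^{-r}(X^{1/2}YX^{1/2})^r]\le\tr[f(X)Y^r].
\]

\item\label{f:pinch}
\emph{Pinching inequality}~\cite{Hay02}. If $P_1,\dots,P_\nu$ are orthogonal
projections that sum to $1$, then $X\le\nu\sum_iP_iXP_i$.
\end{enumerate}

\section{Main results}\label{sec:main}

\emph{Problem formulation.} We fix the order and the initial state, and we ask
for the largest error that the iteration of~\cite{Bur25} can have after $n$
steps.

\begin{defn}[Alternating minimization]\label{def:am}
Let $\alpha\in[\frac12,1)\cup(1,\infty)$, $d_A\ge2$,
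$\rho_{AB}\in\mathcal S(AB)$, and $\sigma_A^{(0)}\in\mathcal S_{>0}(A)$. For
$n\in\mathbb N$, set
\begin{equation}
\tau_B^{(n)}\coloneqq\mathcal N_{A\to B}(\sigma_A^{(n)}),\qquad
\sigma_A^{(n+1)}\coloneqq\mathcal N_{B\to A}(\tau_B^{(n)}),\qquad
x_n\coloneqq D_\alpha(\rho_{AB}\|\sigma_A^{(n)}\otimes\tau_B^{(n)}).
\end{equation}
Let $\lambda$ be the smallest eigenvalue of $\sigma_A^{(0)}$, and set
\begin{equation}\label{eq:parameters}
\gamma\coloneqq\Bigl|1-\frac1\alpha\Bigr|,\quad
L\coloneqq\log\frac1\lambda,\quad
t_n\coloneqq\gamma^{2n}L,\quad
w_n\coloneqq
\begin{cases}
\bigl(\sum_{i=0}^{2n}\gamma^i\bigr)^{-1}&\text{if }\alpha<1,\\
1&\text{if }\alpha>1.
\end{cases}
\end{equation}
\end{defn}

The quantities in~\eqref{eq:parameters} do not depend on $\rho_{AB}$. Note that
$L\ge\log d_A\ge\log2$ and $1-\gamma\le w_n\le1$.

\begin{rem}[Singular initial states]
The analysis in~\cite{Bur25} admits any initial state with
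$\rho_A\ll\sigma_A^{(0)}$. Our upper bounds cover this case after $A$ is
replaced by the support of $\sigma_A^{(0)}$, so that $\lambda$ becomes the
smallest non-zero eigenvalue. If that support is one-dimensional, the error is
zero from the start.
\end{rem}

\subsection{State-independent convergence for
\texorpdfstring{$\alpha\in[\frac12,1)\cup(1,\infty)$}{alpha at least 1/2}}
\label{ssec:upper}

We begin with the upper bound on the error. It is proved in
Appendix~\ref{app:below} for $\alpha<1$ and in Appendix~\ref{app:above} for
$\alpha>1$.

\begin{thm}[Convergence of objective function values]\label{thm:upper}
In the setting of Definition~\ref{def:am}, for all $n\in\mathbb N$,
\begin{equation}\label{eq:upper}
0\le x_n-\II\le w_n\min\{t_n,\,330\,t_n^2\}.
\end{equation}
In particular, if $\sigma_A^{(0)}=1_A/d_A$, then
$x_n-\II\le330\,|1-\frac1\alpha|^{4n}\log^2d_A$.
\end{thm}

\begin{rem}[The endpoint $\alpha=\frac12$]
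For $\alpha=\frac12$, the bound is $L/(2n+1)$. At this order, the operators
$(\sigma_A^{(n)})^{1/2}$ follow the ordinary power method, for which bounds of
this type without a spectral gap are classical; see, e.g.,~\cite{KW92}. The
weight $w_n$ describes the transition to linear convergence above $\frac12$.
\end{rem}

The same estimates control the iterates, as shown in Appendix~\ref{app:states}.

\begin{cor}[Convergence of states]\label{cor:states}
In the setting of Definition~\ref{def:am}, let $\alpha>\frac12$ and let
$(\hs_A,\hat\tau_B)$ be a minimizer in~\eqref{eq:prmi}. Then
$\|\sigma_A^{(n)}-\hs_A\|_1\le6t_n$ for all $n\in\mathbb N$.
\end{cor}

For $\alpha>1$, consecutive errors can be compared directly, which yields a
stopping criterion. The proof is in Appendix~\ref{app:step}.

\begin{thm}[Contraction of the error]\label{thm:step}
In the setting of Definition~\ref{def:am}, let $\alpha>1$. For all
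$n\in\mathbb N$,
\begin{equation}\label{eq:step}
x_{n+1}-\II\le\gamma^2\bigl(x_n-\II\bigr),
\end{equation}
or equivalently,
\begin{equation}\label{eq:certificate}
x_{n+1}-\II\le\frac{(\alpha-1)^2}{2\alpha-1}\,(x_n-x_{n+1}).
\end{equation}
\end{thm}

\begin{rem}[Algorithm]
By Theorems~\ref{thm:upper} and~\ref{thm:step}, Algorithm~1 terminates and meets
the requested accuracy in exact arithmetic. Its updates are those
of~\cite{Bur25}. Its stopping rule needs no spectral information about
$\rho_{AB}$.
\end{rem}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Algorithm 1}&Returns $x$ with $0\le x-\II\le\varepsilon_0$.\\
\midrule
\textbf{Input}&$\alpha\in[\frac12,1)\cup(1,\infty)$,
$\rho_{AB}\in\mathcal S(AB)$ with $d_A\ge2$, $\varepsilon_0>0$\\
\midrule
\textbf{Definitions}&$\sigma_A^{(0)}\coloneqq1_A/d_A$;
$t_n,w_n$ as in~\eqref{eq:parameters}\\
\midrule
\textbf{Iteration}&for $n=0,1,2,\dots$:\\
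&\quad compute $\sigma_A^{(n)},\tau_B^{(n)},x_n$ by Definition~\ref{def:am}\\
&\quad $\varepsilon\coloneqq w_n\min\{t_n,330t_n^2\}$\\
&\quad if $\alpha>1$ and $n\ge1$:
$\varepsilon\coloneqq\min\{\varepsilon,\frac{(\alpha-1)^2}{2\alpha-1}(x_{n-1}-x_n)\}$\\
&\quad if $\varepsilon\le\varepsilon_0$: stop\\
\midrule
\textbf{Output}&$x\coloneqq x_n$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Matching lower bounds}\label{ssec:lower}

The next theorem shows that only the numerical constant in
Theorem~\ref{thm:upper} leaves room for improvement, whichever positive definite
initial state is used. It is proved in Appendix~\ref{app:lower}.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\alpha\in[\frac12,1)\cup(1,\infty)$, $d_A,d_B\ge2$, and
$\sigma_A^{(0)}\in\mathcal S_{>0}(A)$.
\begin{enumerate}[label=(\alph*)]
\item For each $n\in\mathbb N$, there is a CC state $\rho_{AB}$ such that
\begin{equation}
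x_n-\II\ge\tfrac1{320}\,w_n\min\{t_n,t_n^2\}.
\end{equation}
\item For each $n\in\mathbb N$, there is a CC state $\rho_{AB}$ such that
\begin{equation}
x_n-\II\ge w_nt_n-(2+\gamma^{-1})\log2.
\end{equation}
\item If $\alpha>\frac12$, there is a CC state $\rho_{AB}$ such that
$\liminf_{n\to\infty}\gamma^{-4n}(x_n-\II)>0$.
\end{enumerate}
\end{thm}

\begin{rem}[Exact constants]
Letting $\lambda\to0$ in~(b) shows that the coefficient $1$ of $w_nt_n$
in~\eqref{eq:upper} is optimal for every $\alpha$ and $n$. Since $x_0-\II\le L$,
the case $n=1$ also shows that the factor $\gamma^2$ in~\eqref{eq:step} cannot
be replaced by a smaller function of $\alpha$. The constants $330$ and $320$
have not been optimized.
\end{rem}

\begin{cor}[Worst-case error and number of iterations]\label{cor:worst}
Under the assumptions of Theorem~\ref{thm:lower}, for all $n\in\mathbb N$,
\begin{equation}\label{eq:worst}
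\tfrac1{320}\,w_n\min\{t_n,t_n^2\}
\le\sup_{\rho_{AB}\in\mathcal S(AB)}\bigl(x_n-\II\bigr)
\le330\,w_n\min\{t_n,t_n^2\}.
\end{equation}
If $\alpha>\frac12$ and $\varepsilon\in(0,1]$, then the least $n$ for which the
supremum is at most $\varepsilon$ equals
\begin{equation}\label{eq:count}
\frac{\log L+\frac12\log(1/\varepsilon)}{2\log(1/\gamma)}+\mathcal O(1),
\end{equation}
where the last term is bounded in terms of $\alpha$ alone.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

For $\alpha\in[\frac12,1)\cup(1,\infty)$, local dimensions at least two, and any
fixed positive definite initial state, the worst-case error of alternating
minimization is of order $w_n\min\{t_n,t_n^2\}$, with absolute constants. For
fixed $\alpha>\frac12$, there are thus two regimes:
\begin{itemize}[noitemsep]
\item while $t_n\ge1$, the worst-case error is of order
$\gamma^{2n}\log\frac1\lambda$;
\item once $t_n\le1$, it is of order $\gamma^{4n}\log^2\frac1\lambda$.
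\end{itemize}
Among positive definite initial states chosen independently of $\rho_{AB}$, the
maximally mixed state is therefore optimal up to an absolute factor.

These are worst-case statements, and individual states can converge faster. For
example, for $\rho_{AB}>0$ and $\alpha\in(1,2]$, the bounds in~\cite{Bur25}
contain an additional Birkhoff coefficient, which our results do not replace.
Our lower bounds concern alternating minimization only. They leave open what can
be gained by extrapolating the iterates, or by choosing the initial state as a
function of $\rho_{AB}$. Finally, the restriction $\alpha\ge\frac12$ is
necessary, because below this order the iteration can be stationary at a point
that is not a global minimizer~\cite[Remark~3]{Bur25}.

\appendix

\section{Lemmas for Section~\ref{ssec:upper}}\label{app:setup}

In Appendices~\ref{app:setup}--\ref{app:above}, we assume $\alpha>\frac12$
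unless stated otherwise. We write
\[
s\coloneqq\frac{1-\alpha}{\alpha},
\]
so that $s=\gamma$ for $\alpha<1$ and $s=-\gamma$ for $\alpha>1$. The index $j$
counts partial minimizations, and the corresponding errors are
\begin{equation}
g_{2n}\coloneqq x_n-\II,\qquad
g_{2n+1}\coloneqq D_\alpha(\rho_{AB}\|\sigma_A^{(n+1)}\otimes\tau_B^{(n)})-\II.
\end{equation}
By construction, $g_0\ge g_1\ge\dots\ge0$.

\subsection{The iteration relative to a minimizer}

Fix a minimizer $(\hs,\hat\tau)$. All operators below act on the supports of
$\rho_A$ and $\rho_B$, where $\hs,\hat\tau>0$. Let
$R\coloneqq\rho_{AB}^\alpha\exp((1-\alpha)\II)$, and define
\begin{equation}
(\ho_j,\Phi_j(X))\coloneqq
\begin{cases}
(\hs,\ \tr_A[R(X\otimes1)])&\text{for even }j,\\
(\hat\tau,\ \tr_B[R(1\otimes X)])&\text{for odd }j.
\end{cases}
\end{equation}
The maps $\Phi_j$ are positive and satisfy
\begin{equation}\label{eq:phi}
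\tr[Y\Phi_j(X)]=\tr[\Phi_{j+1}(Y)X],\qquad
\Phi_j(\ho_j^{1-\alpha})=\ho_{j+1}^\alpha.
\end{equation}
The second identity holds up to a scalar by~\eqref{eq:fixed}, and the scalar is
$\tr[R(\hs\otimes\hat\tau)^{1-\alpha}]=1$. In particular, $\Phi_j$ preserves
positive definiteness.

Let $P$ be the projection onto the support of $\rho_A$. We define unnormalized
iterates by
\begin{equation}
\omega_0\coloneqq\lambda^{-1}\bigl(P(\sigma_A^{(0)})^{1-\alpha}P\bigr)^{\frac1{1-\alpha}},
\qquad
\omega_{j+1}\coloneqq\Phi_j(\omega_j^{1-\alpha})^{1/\alpha}.
\end{equation}
Normalizing $\omega_1,\omega_2,\omega_3,\dots$ gives
$\tau_B^{(0)},\sigma_A^{(1)},\tau_B^{(1)},\dots$. By Cauchy interlacing, the
$k$th largest eigenvalue of $\lambda\omega_0$ lies between $\lambda$ and the
$k$th largest eigenvalue of $\sigma_A^{(0)}$. Hence,
\begin{equation}\label{eq:omega0}
1\le\omega_0\le\lambda^{-1},\qquad\tr\omega_0\le\lambda^{-1}=e^L.
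\end{equation}
Set $a_0\coloneqq L$ and $a_j\coloneqq\log\tr\omega_j$ for $j\ge1$, so that
$\tr\omega_j\le e^{a_j}$ for all $j$. Further, let
$\av X_j\coloneqq\tr[\ho_jX]$ and
\begin{align}
Z_j&\coloneqq\ho_j^{-\frac\alpha2}\omega_j^\alpha\ho_j^{-\frac\alpha2},&
\Lambda_j(X)&\coloneqq\ho_{j+1}^{-\frac\alpha2}
\Phi_j\bigl(\ho_j^{\frac{1-\alpha}2}X\ho_j^{\frac{1-\alpha}2}\bigr)\ho_{j+1}^{-\frac\alpha2},\\
W_j&\coloneqq\ho_j^{\frac{\alpha-1}2}\omega_j^{1-\alpha}\ho_j^{\frac{\alpha-1}2},&
\Pi_j(X)&\coloneqq\ho_j^{\frac{\alpha-1}2}
\bigl(\ho_j^{\frac\alpha2}X\ho_j^{\frac\alpha2}\bigr)^s\ho_j^{\frac{\alpha-1}2}.
\end{align}
In these variables, the iteration reads $W_j=\Pi_j(Z_j)$ and
$Z_{j+1}=\Lambda_j(W_j)$.

\begin{lem}[Basic properties]\label{lem:basic}
The following hold for all $j\in\mathbb N$.
\begin{enumerate}[label=(\alph*)]
\item $g_j=a_j-a_{j+1}/s$.
\item $\Lambda_j$ is positive and unital, and $\av{\Lambda_j(X)}_{j+1}=\av X_j$.
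\item If $\alpha<1$, then $\Pi_j$ preserves the order, $Z_j\ge1$, and $a_j\ge0$.
If $\alpha>1$, then $\Pi_j$ reverses the order, $Z_j\ge1$ for even $j$, and
$Z_j\le1$ and $a_j\le0$ for odd $j$.
\item $\av{(\lambda\hs)^{-u}}_0\le e^{2uL}$ for all $u\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
We have
$\tr[\Phi_j(\omega_j^{1-\alpha})\omega_{j+1}^{1-\alpha}]=e^{a_{j+1}}$.
Accounting for the two normalizations gives
\[
e^{(\alpha-1)g_j}=e^{a_{j+1}}e^{(\alpha-1)(a_j+a_{j+1})}.
\]
This includes $j=0$, because
$P(\sigma_A^{(0)})^{1-\alpha}P=(e^{-a_0}\omega_0)^{1-\alpha}$. This proves~(a).
Part~(b) follows from~\eqref{eq:phi}.

The order properties of $\Pi_j$ follow from~\ref{f:jensen}, since $|s|<1$. As
$\Pi_j(1)=1$ and $Z_0\ge\hs^{-\alpha}\ge1$, induction gives the claims on $Z_j$.
If $Z_j\ge1$, then $\omega_j^\alpha\ge\ho_j^\alpha$, and comparing eigenvalues
gives $\tr\omega_j\ge1$. The case $Z_j\le1$ is symmetric. This proves~(c).

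Finally,
$\av{(\lambda\hs)^{-u}}_0\le\av{(\lambda\hs)^{-1}}_0^u\le(d_A/\lambda)^u$ by
concavity, and $d_A\le1/\lambda$.
\end{proof}

\subsection{A contracting quantity}

For a real random variable $V$ with finitely many values, let
$\Delta(V)\coloneqq\arcosh\E[\cosh V]$. Then
\begin{equation}\label{eq:scaling}
\Delta(\kappa V)\le|\kappa|\,\Delta(V)\qquad\text{for }|\kappa|\le1.
\end{equation}
Indeed, for $\kappa\in[0,1]$, the derivative of $y\mapsto\cosh(\kappa\arcosh y)$
at $y=\cosh v$ is $\kappa\sinh(\kappa v)/\sinh v$. This is non-increasing in
$v>0$, so the function is concave and Jensen's inequality applies. We will also
use that
\begin{equation}\label{eq:elementary}
\tfrac12(1+e^x)\le\cosh2x\qquad\text{for }x\ge\tfrac12\log2,
\end{equation}
which holds because $y^2+y^{-2}-y-1$ is positive at $y=\sqrt2$ and increasing
from there on.

Let $\ho_j=\sum_k\eta_k\proj{\phi_k}$ and $\omega_j=\sum_l\mu_l\proj{\chi_l}$ be
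spectral decompositions. Following Nussbaum and Szko{\l}a~\cite{NS09}, let $U_j$
take the value $\log(\mu_l/\eta_k)$ with probability
$\eta_k|\langle\phi_k|\chi_l\rangle|^2$. Then
\begin{equation}
m_j(r)\coloneqq\tr[\ho_j^{1-r}\omega_j^r]=\E[e^{rU_j}],\qquad
\av{Z_j^{\pm1}}_j=m_j(\pm\alpha),\qquad
\av{W_j^{\pm1}}_j=m_j(\pm(1-\alpha)).
\end{equation}
Lemma~\ref{lem:basic}~(b) and~\ref{f:jensen} with $r=-1$ give the first two of
the following relations, and the scalar Jensen inequality gives the third:
\begin{equation}\label{eq:m}
m_{j+1}(\alpha)=m_j(1-\alpha),\quad
m_{j+1}(-\alpha)\le m_j(\alpha-1),\quad
m_j(\kappa r)\le m_j(r)^\kappa\ \text{ for }\kappa\in[0,1].
\end{equation}
We define
\begin{equation}
\Delta_j\coloneqq\Delta(\alpha U_j)=\arcosh\frac{m_j(\alpha)+m_j(-\alpha)}2.
\end{equation}

\begin{lem}[Contraction]\label{lem:contraction}
For all $j\in\mathbb N$,
\begin{equation}
\Delta_{j+1}\le\gamma\Delta_j,\qquad
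\log\bigl(m_j(\alpha)m_j(-\alpha)\bigr)\le\Delta_j^2.
\end{equation}
If $\alpha\le2$, then $\Delta_{2n}\le2\alpha t_n$ for all $n\ge1$.
\end{lem}

\begin{proof}
The first two relations in~\eqref{eq:m} give
$\Delta_{j+1}\le\Delta((1-\alpha)U_j)$, which is at most $\gamma\Delta_j$
by~\eqref{eq:scaling}. The second claim follows from
$m_j(\alpha)m_j(-\alpha)\le\cosh^2\Delta_j\le e^{\Delta_j^2}$.

By~\eqref{eq:omega0}, $m_0(1)\le e^L$ and $m_0(-1)\le1$. Hence
$\Delta(U_0)\le2L$ by~\eqref{eq:elementary}. If $\alpha\le2$,
then~\eqref{eq:scaling} yields
$\Delta_1\le|1-\alpha|\,\Delta(U_0)\le2\alpha\gamma L$, and iterating the
contraction proves the last claim.
\end{proof}

\section{Proofs for \texorpdfstring{$\alpha<1$}{alpha below 1}}\label{app:below}

\subsection{Lemmas for Theorem~\ref{thm:upper}}

\begin{lem}[Operator bounds]\label{lem:sandwich}
Let $\alpha\in(\frac12,1)$ and $n\ge1$. Then
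$1\le Z_{2n}\le(\lambda\hs)^{-\alpha\gamma^{2n}}$.
\end{lem}

\begin{proof}
The lower bound is Lemma~\ref{lem:basic}~(c). Let $p\ge1$ and
$Y\coloneqq\ho_j^{1/p-\alpha}$. Since $1-\alpha=\gamma\alpha$, \ref{f:alt} gives
\begin{equation}\label{eq:hyper}
\|W_j\|_{p/\gamma,\ho_j}^{p/\gamma}
=\tr[(Y^{\gamma/2}\omega_j^{\gamma\alpha}Y^{\gamma/2})^{p/\gamma}]
\le\tr[(Y^{1/2}\omega_j^\alpha Y^{1/2})^p]
=\|Z_j\|_{p,\ho_j}^p.
\end{equation}
Moreover, $\|Z_{j+1}\|_{p,\ho_{j+1}}\le\|W_j\|_{p,\ho_j}$ by~\ref{f:norms}. Set
$p_j\coloneqq1/(\alpha\gamma^j)>1$. Then $p_1=1/(1-\alpha)$ and
$\|W_0\|_{p_1,\hs}^{p_1}=\tr\omega_0\le1/\lambda$. Applying the two inequalities
in turn gives $\|Z_j\|_{p_j,\ho_j}^{p_j}\le1/\lambda$ for all $j\ge1$. For
$p=p_{2n}$, this implies
$\hs^{1/(2p)}Z_{2n}\hs^{1/(2p)}\le\lambda^{-1/p}$, which is the upper bound.
\end{proof}

For $j\ge1$, let
\begin{equation}\label{eq:h}
h_j\coloneqq a_j+\frac1\alpha\log m_j(-\alpha)
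=D_{1+\alpha}(\ho_j\|\omega_j/\tr\omega_j)\ge0.
\end{equation}

\begin{lem}[Quadratic potential]\label{lem:potential}
Let $\alpha\in(\frac12,1)$. Then $g_j\le h_j-h_{j+1}/\gamma$ for all $j\ge1$. If
$t_n\le\frac13$, then $n\ge1$ and $h_{2n}\le17t_n^2$.
\end{lem}

\begin{proof}
By~\eqref{eq:m}, $m_{j+1}(-\alpha)\le m_j(-\gamma\alpha)\le m_j(-\alpha)^\gamma$.
Together with Lemma~\ref{lem:basic}~(a), this proves the first claim.

Suppose $t_n\le\frac13$. Then $n\ge1$, since $t_0\ge\log2$. Let
$Y\coloneqq Z_{2n}-1\ge0$. By the monotonicity in~\ref{f:norms},
\begin{equation}
e^{2\alpha a_{2n}}=\|Z_{2n}\|_{1/\alpha,\hs}^2
\le\|Z_{2n}\|_{2,\hs}^2
=1+2\av Y_0+\|Y\|_{2,\hs}^2
\le m_{2n}(\alpha)^2\bigl(1+\|Y\|_{2,\hs}^2\bigr),
\end{equation}
where the last step uses $m_{2n}(\alpha)=1+\av Y_0\ge1$. With
Lemma~\ref{lem:contraction}, we obtain
\begin{equation}\label{eq:h-bound}
h_{2n}\le\frac{\Delta_{2n}^2}\alpha+\frac{\|Y\|_{2,\hs}^2}{2\alpha}
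\le4\alpha t_n^2+\frac{\|Y\|_{2,\hs}^2}{2\alpha}.
\end{equation}

Let $u\coloneqq1/(3L)<\frac12$ and $G\coloneqq(\lambda\hs)^{-u}\ge1$. By
Lemma~\ref{lem:sandwich} and $3\alpha t_n\le1$,
\[
0\le Y\le G^{3\alpha t_n}-1\le3\alpha t_n(G-1).
\]
The function $\|Y\|_{2,\hs}^2=\tr[\hs^{1/2}Y\hs^{1/2}Y]$ is monotone on positive
semidefinite operators, and $G$ commutes with $\hs$. Therefore,
\begin{equation}
\|Y\|_{2,\hs}^2
\le9\alpha^2t_n^2\av{(G-1)^2}_0
\le9\alpha^2t_n^2\bigl(\av{G^2}_0-1\bigr)
\le9\alpha^2t_n^2(e^{4/3}-1)
\le26\alpha^2t_n^2.
\end{equation}
The third inequality is Lemma~\ref{lem:basic}~(d) with exponent $2u$.
Substitution into~\eqref{eq:h-bound} gives $h_{2n}\le17\alpha t_n^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} for
\texorpdfstring{$\alpha<1$}{alpha below 1}}

\begin{proof}
\emph{Linear bound.} Let $\alpha\in(\frac12,1)$. As in Arimoto's analysis of the
capacity iteration~\cite{Ari72}, we combine a telescoping sum with the
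monotonicity of the errors. By Lemma~\ref{lem:basic}~(a) and~(c),
\begin{equation}
g_{2n}\sum_{j=0}^{2n}\gamma^{-j}
\le\sum_{j=0}^{2n}\gamma^{-j}g_j
=a_0-\gamma^{-2n-1}a_{2n+1}\le L.
\end{equation}
Hence $g_{2n}\le w_nt_n$.

\emph{Quadratic bound.} If $t_n>\frac16$, the linear bound gives
$g_{2n}\le6w_nt_n^2$. Suppose $t_n\le\frac16$, and let $l\in\mathbb N$ be
maximal with $\gamma^{2l}\ge\frac12$. Since
$\gamma^{2n}\le1/(6\log2)<\frac12$, we have $k\coloneqq n-l\ge1$. Moreover,
$t_k=\gamma^{-2l}t_n\le\frac13$. Lemma~\ref{lem:potential} and $h_{2n+1}\ge0$
give
\begin{equation}
g_{2n}\sum_{i=0}^{2l}\gamma^{-i}
\le\sum_{i=0}^{2l}\gamma^{-i}g_{2k+i}
\le h_{2k}\le17\gamma^{-4l}t_n^2.
\end{equation}
Multiplying by $\gamma^{2l}$ yields
$g_{2n}\sum_{i=0}^{2l}\gamma^i\le34t_n^2$. By the maximality of $l$,
\begin{equation}
\sum_{i=0}^{2l}\gamma^i\ge\frac12\sum_{i=0}^{2l+1}\gamma^i
=\frac{1-\gamma^{2l+2}}{2(1-\gamma)}\ge\frac1{4(1-\gamma)}.
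\end{equation}
Thus $g_{2n}\le136(1-\gamma)t_n^2\le136w_nt_n^2$.

\emph{The order $\alpha=\frac12$.} Fix $\rho_{AB}$, $\sigma_A^{(0)}$, and $n$.
The supports of the iterates do not depend on $\alpha$, so $x_n$ is continuous
in $\alpha\in[\frac12,1)$, and so are $t_n$ and $w_n$. The PRMI is upper
semicontinuous in $\alpha$ on this interval, being an infimum of continuous
functions. Hence~\eqref{eq:upper} passes to the limit $\alpha\downarrow\frac12$.
\end{proof}

\section{Proofs for \texorpdfstring{$\alpha>1$}{alpha above 1}}\label{app:above}

In this appendix, $\gamma=1-\frac1\alpha$ and $g_j=a_j+a_{j+1}/\gamma$.

\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}

The next lemma treats two consecutive partial minimizations together, using that
their linear parts are adjoint.

\begin{lem}[Two-step inequality]\label{lem:two}
Let $\alpha>1$, $\theta\in[0,1]$, and $j\in\mathbb N$. For any $W>0$, set
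\[
Z'\coloneqq\Lambda_j(W),\qquad
Z''\coloneqq\Lambda_{j+1}(\Pi_{j+1}(Z')),\qquad
T\coloneqq(Z'^{1/2}\ho_{j+1}^\alpha Z'^{1/2})^{1/\alpha}.
\]
\begin{enumerate}[label=(\alph*)]
\item $\tr[\ho_j^{1/2}Z''\ho_j^{1/2}W^{1-\theta}]\le\tr[Z'^{-\theta}T]$.
\item If $f$ is non-negative and non-increasing on an interval that contains the
spectrum of $Z'$, then $\tr[f(Z')Z'^{-1/\alpha}T]\le\av{f(Z')}_{j+1}$.
\item If $W=W_j$, then $\tr T=e^{a_{j+1}}$ and
\begin{equation}\label{eq:descent}
\alpha a_{j+2}\le(\alpha-1)(1-\theta)a_j+\log\tr[Z_{j+1}^{-\theta}T].
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $M\coloneqq Z'^{1/2}\ho_{j+1}^{\alpha/2}$ and
$X\coloneqq\ho_j^{(1-\alpha)/2}W^{1-\theta}\ho_j^{(1-\alpha)/2}$. By the
definitions, $\ho_j^{\alpha/2}Z''\ho_j^{\alpha/2}=\Phi_{j+1}((M^\dagger M)^s)$.
Hence,
\begin{align}
\tr[\ho_j^{1/2}Z''\ho_j^{1/2}W^{1-\theta}]
&=\tr[\Phi_{j+1}((M^\dagger M)^s)X]\label{eq:two1}\\
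&=\tr[(M^\dagger M)^s\,\ho_{j+1}^{\alpha/2}\Lambda_j(W^{1-\theta})\ho_{j+1}^{\alpha/2}]\label{eq:two2}\\
&\le\tr[(M^\dagger M)^sM^\dagger Z'^{-\theta}M]\label{eq:two3}\\
&=\tr[Z'^{-\theta}T].\label{eq:two4}
\end{align}
Here,~\eqref{eq:two2} uses~\eqref{eq:phi}, and~\eqref{eq:two3} uses
$\Lambda_j(W^{1-\theta})\le Z'^{1-\theta}$ from~\ref{f:jensen}.
Equation~\eqref{eq:two4} holds because
$M(M^\dagger M)^sM^\dagger=(MM^\dagger)^{1/\alpha}=T$. This proves~(a). Part~(b)
is~\ref{f:lc} with $r=1/\alpha$.

Now let $W=W_j$. Then $Z'=Z_{j+1}$ and $M^\dagger M=\omega_{j+1}^\alpha$, so
$\tr T=\tr\omega_{j+1}$. Set $\xi\coloneqq X^{1/(1-\alpha)}$. The right-hand
side of~\eqref{eq:two1} equals $\tr[\omega_{j+2}^\alpha\xi^{1-\alpha}]$. By the
non-negativity of the Petz divergence, this is at least
$e^{\alpha a_{j+2}}(\tr\xi)^{1-\alpha}$. Since
$\xi^{\alpha-1}=\ho_j^{\alpha-1}\#_{1-\theta}\,\omega_j^{\alpha-1}$,
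\ref{f:mean} with $p=1/(\alpha-1)$ gives $\tr\xi\le e^{(1-\theta)a_j}$.
Combining these bounds with~(a) proves~\eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Take $\theta=1/\alpha$ in~\eqref{eq:descent}. By Lemma~\ref{lem:two}~(b) with
$f=1$, the logarithm is at most zero. Therefore, for all $j\in\mathbb N$,
\begin{equation}\label{eq:half}
a_{j+2}\le\gamma^2a_j,\qquad
g_{j+1}=a_{j+1}+a_{j+2}/\gamma\le a_{j+1}+\gamma a_j=\gamma g_j.
\end{equation}
Two such steps give~\eqref{eq:step}. This is equivalent
to~\eqref{eq:certificate} because
$\gamma^2/(1-\gamma^2)=(\alpha-1)^2/(2\alpha-1)$.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:upper}}

Let $\zeta_n\coloneqq(\alpha-1)\gamma^{2n}$.

\begin{lem}[Improvement of integrability]\label{lem:moments}
Let $\alpha>1$, $\beta\in(0,1]$, and $n\in\mathbb N$. Then
\begin{equation}\label{eq:moments}
\av{W_{2n}^{-\beta}}_0\le\av{(\lambda\hs)^{-\beta\zeta_n}}_0.
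\end{equation}
\end{lem}

\begin{proof}
Denote the right-hand side by $K$. Let $\nu$ be the number of distinct
eigenvalues of $\hs$, and let $b_k\coloneqq\beta\gamma^{2(n-k)}$. We construct
positive definite operators $G_0,\dots,G_n$ that commute with $\hs$ and satisfy
\begin{equation}\label{eq:majorant}
W_{2k}^{-1}\le G_k,\qquad\av{G_k^{b_k}}_0\le\nu^kK.
\end{equation}
Since $\omega_0\le1/\lambda$, we can take $G_0\coloneqq(\lambda\hs)^{1-\alpha}$.

Suppose $G=G_k$ has been constructed for some $k<n$, and write
$b=b_k\in(0,\gamma^2]$. Apply Lemma~\ref{lem:two} with $j=2k$, $W=G^{-1}$, and
$\theta=\frac1\alpha+b$, so that $1-\theta=\gamma-b$. Because
$G^{-1}\le W_{2k}$ and $\Pi_{j+1}$ reverses the order, we have
$Z''\ge Z_{2k+2}$. Let $H$ be the pinching of $Z''$ by the spectral projections
of $\hs$. The operator $\hs G^{b-\gamma}$ commutes with these projections.
Hence,
\begin{equation}\label{eq:pairing}
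\tr[\hs G^{b-\gamma}H]
=\tr[\hs^{1/2}Z''\hs^{1/2}G^{b-\gamma}]
\le\av{Z'^{-b}}_1
\le\av{G^b}_0.
\end{equation}
The first inequality combines Lemma~\ref{lem:two}~(a) and~(b) with
$f(x)=x^{-b}$. The second follows from~\ref{f:jensen} and
Lemma~\ref{lem:basic}~(b).

Let $p\coloneqq b/\gamma\in(0,1)$. For $x,y>0$, the weighted inequality of
arithmetic and geometric means gives
\[
y^p=(x^{b-\gamma}y)^p(x^b)^{1-p}\le p\,x^{b-\gamma}y+(1-p)x^b.
\]
Let $P_x$ and $Q_y$ be the spectral projections of $G$ and $H$. The weights
$\tr[\hs P_xQ_y]=\tr[\hs^{1/2}P_x\hs^{1/2}Q_y]$ are non-negative. Summing the
scalar inequality against them and using~\eqref{eq:pairing}, we find
\begin{equation}
\av{H^p}_0\le p\tr[\hs G^{b-\gamma}H]+(1-p)\av{G^b}_0\le\av{G^b}_0.
\end{equation}
By~\ref{f:pinch}, $Z_{2k+2}\le\nu H$. Since $H$ commutes with $\hs$, it follows
that $W_{2k+2}\ge\Pi_0(\nu H)=(\nu H)^{-\gamma}$. So
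$G_{k+1}\coloneqq(\nu H)^\gamma$ satisfies the first condition
in~\eqref{eq:majorant}. It satisfies the second because
$\av{G_{k+1}^{b_{k+1}}}_0=\nu^p\av{H^p}_0\le\nu^{k+1}K$.

As $b_n=\beta\le1$, \eqref{eq:majorant} and~\ref{f:jensen} imply
\begin{equation}\label{eq:with-nu}
\av{W_{2n}^{-\beta}}_0\le\nu^nK.
\end{equation}
The derivation of~\eqref{eq:with-nu} used only that $R\ge0$, that $\hs,\hat\tau$
are positive definite states satisfying~\eqref{eq:phi}, and that
$0<\omega_0\le1/\lambda$. These properties also hold for
$R^{\otimes N},\hs^{\otimes N},\hat\tau^{\otimes N},\omega_0^{\otimes N}$, and
$\lambda^N$. For these data, $W_{2n}$ becomes $W_{2n}^{\otimes N}$, $K$ becomes
$K^N$, and $\nu\le(N+1)^{d_A}$. Thus
$\av{W_{2n}^{-\beta}}_0\le(N+1)^{nd_A/N}K$, and $N\to\infty$
proves~\eqref{eq:moments}.
\end{proof}

Let $V_j$ be the outcome of measuring $\log Z_j$ in the state $\ho_j$, so that
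$\E[f(V_j)]=\av{f(\log Z_j)}_j$. In general, $V_j$ and $\alpha U_j$ have
different distributions, but $\Delta(V_j)=\Delta_j$ because
$\av{Z_j^{\pm1}}_j=m_j(\pm\alpha)$.

\begin{lem}[Moment bound for $\alpha>2$]\label{lem:large}
Let $\alpha>2$ and $\beta_n\coloneqq\min\{1,1/\zeta_n\}$. Then
$\Delta(\beta_nV_{2n+1})\le4\beta_n\zeta_nL$ for all $n\in\mathbb N$.
\end{lem}

\begin{proof}
Let $n_0$ be minimal with $\zeta_{n_0}\le1$. Since $\zeta_0>1$, we have
$\zeta_{n_0}>\gamma^2>\frac14$.

Let $n\le n_0$. Then $\beta_n\zeta_n\in(\frac14,1]$, so
$x\coloneqq2\beta_n\zeta_nL\ge\frac12\log2$. By~\ref{f:jensen},
Lemma~\ref{lem:moments}, and Lemma~\ref{lem:basic}~(b) and~(d),
\begin{equation}
\av{Z_{2n+1}^{-\beta_n}}_1\le\av{W_{2n}^{-\beta_n}}_0\le e^x.
\end{equation}
Also, $\av{Z_{2n+1}^{\beta_n}}_1\le1$ because $Z_{2n+1}\le1$. Hence
$\Delta(\beta_nV_{2n+1})\le2x$ by~\eqref{eq:elementary}, as claimed.

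For $n>n_0$, we have $\beta_n=\beta_{n_0}=1$, and Lemma~\ref{lem:contraction}
gives $\Delta_{2n+1}\le\gamma^{2(n-n_0)}\Delta_{2n_0+1}\le4\zeta_nL$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} for
\texorpdfstring{$\alpha>1$}{alpha above 1}}

\begin{proof}
Since $a_1\le0$, we have $g_0\le L$. By~\eqref{eq:half},
\begin{equation}\label{eq:linear-above}
g_{2n}\le t_n.
\end{equation}
It remains to show that $g_{2n}\le330t_n^2$. For $n=0$, this follows
from~\eqref{eq:linear-above} and $t_0\ge\log2$.

\emph{Case 1: $\alpha\in(1,4]$.} For $j\ge1$, \eqref{eq:m} gives
$\alpha a_j\le\log m_j(\alpha)$ and
\[
\alpha a_{j+1}\le\log m_{j+1}(\alpha)=\log m_j(-\gamma\alpha)
\le\gamma\log m_j(-\alpha).
\]
By Lemma~\ref{lem:contraction}, it follows that
\begin{equation}\label{eq:g-delta}
g_j\le\frac1\alpha\log\bigl(m_j(\alpha)m_j(-\alpha)\bigr)\le\frac{\Delta_j^2}\alpha.
\end{equation}
Let $n\ge1$. If $\alpha\le2$, then $\Delta_{2n}\le2\alpha t_n$, so
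$g_{2n}\le8t_n^2$. If $\alpha\in(2,4]$ and $\zeta_{n-1}\le1$, then
Lemmas~\ref{lem:contraction} and~\ref{lem:large} give
$\Delta_{2n}\le\gamma\Delta_{2n-1}\le4\gamma\zeta_{n-1}L=4\alpha t_n$, so
$g_{2n}\le64t_n^2$. If $\alpha\in(2,4]$ and $\zeta_{n-1}>1$, then
$t_n=\gamma^2\zeta_{n-1}L/(\alpha-1)>\frac1{12}\log2>\frac1{18}$,
and~\eqref{eq:linear-above} gives $g_{2n}\le18t_n^2$.

\emph{Case 2: $\alpha>4$.} Here~\eqref{eq:g-delta} would lose a factor of order
$\alpha$, so we derive a recursion instead. Let $j=2n$, and take $\theta=4/\alpha$
and $W=W_j$ in Lemma~\ref{lem:two}. The function
\[
f(x)\coloneqq x^{-3/\alpha}-4+3x^{1/\alpha}
\]
is non-negative and non-increasing on $(0,1]$, and this interval contains the
spectrum of $Z_{j+1}$. Moreover,
$x^{-\theta}=4x^{-1/\alpha}-3+f(x)x^{-1/\alpha}$. Set
$r_n\coloneqq\av{f(Z_{j+1})}_1$. Applying Lemma~\ref{lem:two}~(b) to the
functions $1$ and $f$, we obtain
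\begin{equation}
\log\tr[Z_{j+1}^{-\theta}T]
\le\tr[Z_{j+1}^{-\theta}T]-1
\le3-3e^{a_{j+1}}+r_n
\le-3a_{j+1}+r_n.
\end{equation}
Inserting this into~\eqref{eq:descent} gives
\begin{equation}
g_{j+1}=a_{j+1}+\frac{\alpha a_{j+2}}{\alpha-1}
\le\Bigl(1-\frac4\alpha\Bigr)a_j+\frac{\alpha-4}{\alpha-1}a_{j+1}+\frac{r_n}{\alpha-1}
=\Bigl(1-\frac4\alpha\Bigr)g_j+\frac{r_n}{\alpha-1}.
\end{equation}
Since $1-\frac4\alpha\le\gamma^4$ and $g_{j+2}\le\gamma g_{j+1}$, we conclude
that
\begin{equation}\label{eq:recursion}
g_{2n+2}\le\gamma^5g_{2n}+(1-\gamma)r_n.
\end{equation}

Next, we bound $r_n$ under the assumption $t_n\le\frac1{12}$. For $y\ge0$,
\begin{equation}
f(e^{-\alpha y})=(e^{3y}-1-3y)+3(e^{-y}-1+y)
\le2(\cosh3y-1)+\tfrac32y^2\le\tfrac73(\cosh3y-1).
\end{equation}
We have $\gamma^{2n}\le1/(12\log2)<\frac13$, so $\zeta_n\le\alpha/3$ and
$3/\alpha\le\beta_n$. By~\eqref{eq:scaling} and Lemma~\ref{lem:large},
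\begin{equation}
\Delta\Bigl(\frac3\alpha V_{2n+1}\Bigr)\le\frac{12\zeta_nL}\alpha=12\gamma t_n\le1.
\end{equation}
As $\cosh x-1\le0.55x^2$ on $[0,1]$ and $\gamma^2\ge\frac9{16}$, it follows that
\begin{equation}\label{eq:remainder}
r_n\le\tfrac73\bigl(\cosh(12\gamma t_n)-1\bigr)
\le185\gamma^2t_n^2=185\gamma^{-2}t_{n+1}^2\le330t_{n+1}^2.
\end{equation}

We finish by induction. Assume $g_{2n}\le330t_n^2$. If $t_n>\frac1{12}$, then
$t_{n+1}>\frac3{64}$, and~\eqref{eq:linear-above} gives
$g_{2n+2}\le22t_{n+1}^2$. Otherwise,~\eqref{eq:recursion}
and~\eqref{eq:remainder} give
\[
g_{2n+2}\le330\gamma\,t_{n+1}^2+330(1-\gamma)t_{n+1}^2=330t_{n+1}^2.\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:states}}\label{app:states}

\begin{proof}
The claim is trivial for $t_n>\frac13$, so let $t_n\le\frac13$, which forces
$n\ge1$.

For $\alpha<1$, Pinsker's inequality,~\eqref{eq:h}, and
Lemma~\ref{lem:potential} give
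$\frac12\|\sigma_A^{(n)}-\hs\|_1^2\le D_{1+\alpha}(\hs\|\sigma_A^{(n)})\le17t_n^2$.

For $\alpha>1$, the bound $Z_{2n}\ge1$ and~\ref{f:jensen} give
$\omega_{2n}\ge\hs$, while~\eqref{eq:half} gives $a_{2n}\le t_n$. Thus
$\sigma_A^{(n)}\ge e^{-t_n}\hs$, and so
$\|\sigma_A^{(n)}-\hs\|_1\le2(1-e^{-t_n})\le2t_n$.
\end{proof}

\section{Proofs for Section~\ref{ssec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Here $\alpha=\frac12$ is included, and again $s=(1-\alpha)/\alpha$. We use a
family of states on which the iteration is an affine map of one real variable.

Write $\sigma_A^{(0)}=\lambda\proj0+(1-\lambda)\xi_A$, where $\xi_A$ is a state
orthogonal to the unit vector $|0\rangle$. Choose orthonormal vectors
$|0\rangle,|1\rangle\in B$. Let $\psi(y)\coloneqq\log(1+e^y)$. For
$k,y\in\mathbb R$, define
\begin{align}
\rho_{AB}&\coloneqq\psi'(k)\proj0\otimes\proj0+(1-\psi'(k))\,\xi_A\otimes\proj1,\\
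\sigma(y)&\coloneqq\psi'(y)\proj0+(1-\psi'(y))\,\xi_A,\\
\tau(y)&\coloneqq\psi'(y)\proj0+(1-\psi'(y))\proj1.
\end{align}
Then $\rho_{AB}$ is a CC state. Since $\psi'(y)=e^{y-\psi(y)}$ and
$1-\psi'(y)=e^{-\psi(y)}$, we have
\begin{equation}
\bigl(\tr_A[\rho_{AB}^\alpha\sigma(y)^{1-\alpha}]\bigr)^{1/\alpha}
=e^{\psi(k+sy)-\psi(k)-s\psi(y)}\,\tau(k+sy),
\end{equation}
and the same identity holds with $(A,\sigma)$ and $(B,\tau)$ exchanged. Hence
$\sigma_A^{(n)}=\sigma(y_{2n})$ and $\tau_B^{(n)}=\tau(y_{2n+1})$, where
\begin{equation}
y_{j+1}=k+sy_j,\qquad y_0=y_*-L,\qquad
y_*\coloneqq-\log(1-\lambda)\in(0,\log2].
\end{equation}
The partial minimum
$F(y)\coloneqq\min_{\tau_B}D_\alpha(\rho_{AB}\|\sigma(y)\otimes\tau_B)$ is given
by
\begin{equation}\label{eq:F}
F(y)=\psi(y)-\frac{\psi(k+sy)-\psi(k)}s,\qquad
F'(y)=\psi'(y)-\psi'(k+sy).
\end{equation}
For every $y\in\mathbb R$,
\begin{equation}\label{eq:test}
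x_n-\II\ge F(y_{2n})-F(y).
\end{equation}
The first increment $\delta_0\coloneqq y_1-y_0$ can be given any real value by
the choice of $k$. With $c_j\coloneqq\sum_{i=0}^{j-1}s^i$, we have
\begin{equation}
y_j=y_0+c_j\delta_0,\qquad
\delta\coloneqq y_{2n+1}-y_{2n}=\gamma^{2n}\delta_0.
\end{equation}
For both signs of $s$, we have $c_{2n}\ge0$,
$c_{2n}+\gamma^{2n}=c_{2n+1}\le1/w_n$, and $0\le1-s\le2w_n\le2$.

\begin{proof}[Proof of (a)]
Choose $\delta_0\coloneqq L/(c_{2n}+\gamma^{2n}/4)$. Then
$y_{2n}+\delta/4=y_*$ and $\delta\ge w_nt_n$. Let
$\ell\coloneqq\max\{\delta,t_n\}/4$, so that $(1-s)\ell\le\delta/2$. For
$u\in[0,\ell]$,
\[
k+s(y_{2n}+u)=y_{2n}+\delta+su\ge y_{2n}+u+\delta/2.
\]
Since $\psi''>0$, \eqref{eq:F} and~\eqref{eq:test} with $y=y_{2n}+\ell$ give
\begin{equation}
x_n-\II\ge\int_0^\ell\!\int_0^{\delta/2}\psi''(y_{2n}+u+v)\,\mathrm dv\,\mathrm du.
\end{equation}
Restrict the integral to $v\in[\delta/8,\delta/4]$ and $u=\delta/4-v+z$ with
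$0\le z\le\min\{1,t_n\}/8$. This is allowed because
$0\le u\le\delta/8+t_n/8\le\ell$. On this region, the integrand is
$\psi''(y_*+z)\ge\psi''(\log2+\frac18)>\frac15$. The region has area
$\delta\min\{1,t_n\}/64$, and the claim follows from $\delta\ge w_nt_n$.
\end{proof}

\begin{proof}[Proof of (b)]
We use~\eqref{eq:test} with $F(0)=\log2$, together with $\psi(y)\ge\max\{0,y\}$.

For $\alpha>1$, choose $k=0$. Then $-y_{2n}=\gamma^{2n}(L-y_*)\ge t_n-\log2$ and
$F(y_{2n})\ge-y_{2n}-\gamma^{-1}\log2$.

For $\alpha<1$, choose $\delta_0=-w_ny_0$. Then $y_{2n+1}=0$, $y_{2n}=-\delta$,
$k=\gamma\delta$, and $\delta\ge w_nt_n-\log2$. By~\eqref{eq:F},
$F(y_{2n})\ge\delta-\gamma^{-1}\log2$.

In both cases, $F(y_{2n})-F(0)\ge w_nt_n-(2+\gamma^{-1})\log2$.
\end{proof}

\begin{proof}[Proof of (c)]
Since $s<1$, we can choose $k$ such that $\hat y\coloneqq k/(1-s)$ differs from
$y_0$. Then $y_{2n}-\hat y=\gamma^{2n}(y_0-\hat y)$, while $F'(\hat y)=0$ and
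$F''(\hat y)=(1-s)\psi''(\hat y)>0$. The claim follows from~\eqref{eq:test} with
$y=\hat y$ and Taylor's theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:worst}}

\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower}~(a) give~\eqref{eq:worst}. Let
$\alpha>\frac12$ and $\varepsilon\in(0,1]$. The supremum is at most
$\varepsilon$ whenever $t_n\le\sqrt{\varepsilon/330}$. Conversely, if it is at
most $\varepsilon$, then $\min\{t_n,t_n^2\}\le C\varepsilon$ with
$C\coloneqq320/(1-\gamma)$, and hence $t_n\le C\sqrt\varepsilon$. Solving both
conditions on $t_n=\gamma^{2n}L$ for $n$ gives~\eqref{eq:count}.
\end{proof}

\end{document}
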